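\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\atoms}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\all}{[\updownarrow]}
\newcommand{\ex}{\langle\updownarrow\rangle}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\TA}{\mathrm{TA}}
\renewcommand{\phi}{\varphi}

\title{On the Modal Cube, Arbitrary Arrow Update Logic is either\\ Equivalent to True Arithmetic or $\Pi^1_1$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbitrary Arrow Update Logic (AAUL) is a modal logic with a quantifier over definable ways of deleting arrows from a model. Kuijer proved that its extension with common knowledge (AAULC) is neither RE nor co-RE on the class of all frames.

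We determine the many-one degree of the validity problems of both logics, with countably infinitely many atoms, for every finite number of agents and every frame class given by a combination of seriality, reflexivity, symmetry, transitivity and Euclideanness. If there is one agent and the frames are Euclidean, as for $S5$ and $KD45$, validity is equivalent to true first-order arithmetic. In all other cases it is $\Pi^1_1$-complete. So none of these validity problems is arithmetical, not even that of single-agent $S5$ without common knowledge.
\end{abstract}

\section{Introduction}
Several dynamic epistemic logics can express that some update, left unspecified, would make a formula true. In Arbitrary Public Announcement Logic (APAL) \cite{APAL} the update is a public announcement. In Arbitrary Arrow Update Logic (AAUL) \cite{AAUL} it is an arrow update in the sense of \cite{AUL}. With enough agents, both logics are undecidable, by reductions from the tiling problem \cite{french,agotnes,undecidable}.

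Undecidability is compatible with the existence of a recursive axiomatization, so it matters how undecidable these logics are. Kuijer \cite{kuijer} showed that the valid formulas of AAULC, which is AAUL with common knowledge, are neither RE nor co-RE. His proof uses five agents and the class of all frames. He remarks, without proof, that it can be adapted to one agent and that it can be adapted to $S5$, and he conjectures that common knowledge can be dispensed with. Galimullin and Kuijer \cite{GK} later proved that satisfiability is $\Sigma^1_1$-hard for APAL with common knowledge and two related logics, on $S5$ with three agents. In both papers, common knowledge serves to impose local conditions on an infinite grid.

Here we strengthen Kuijer's theorem to a classification. We consider AAUL and AAULC with countably infinitely many atoms, any finite number of agents, and any frame class of the modal cube. There turn out to be exactly two degrees.
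\begin{itemize}
\item With one agent and Euclidean frames ($K5$, $KD5$, $K45$, $KD45$, $KB5$, $S5$), validity is many-one equivalent to true first-order arithmetic.
\item With one agent and any of the other classes ($K$, $KD$, $KT$, $KB$, $KDB$, $KTB$, $K4$, $KD4$, $S4$), and for every class of the cube with two or more agents, validity is $\Pi^1_1$-complete.
\end{itemize}
Common knowledge makes no difference to the degree. In particular, the logic studied in \cite{kuijer} is $\Pi^1_1$-complete, and the conjecture made there holds on every class of the cube.

The first case is the more unexpected one. A connected single-agent $S5$ model is just a set of valuations, with no grid in it, and on such models APAL collapses to ordinary epistemic logic \cite{APAL}. We show that arrow updates can nevertheless carve all of first-order arithmetic out of such a model. They cannot do more, because every formula that is satisfiable on a single-agent Euclidean class of the cube has a computable model in that class. The dividing line, negative introspection for a single agent, is the one that separates NP from PSPACE in ordinary modal logic \cite{HR}.

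We borrow several ideas. The use of the quantifier to test whether worlds are indistinguishable comes from \cite{undecidable,kuijer}, and an origin world from which the rest of the model is inspected appears in \cite{undecidable}. That one update mentions only finitely many atoms is exploited already in the expressivity proofs of \cite{APAL}. Our upper bound for Euclidean frames uses point types of the kind found in topological model theory \cite{FZ}, and is similar in spirit to the analysis of back-and-forth types of Boolean algebras in \cite{HM}.

Section~\ref{sec:logic} defines the logics, and Section~\ref{sec:arith} lists the facts about arithmetic that we need. Sections~\ref{sec:euclid} and~\ref{sec:other} contain the two reductions. Section~\ref{sec:upper} proves the matching upper bounds and ends with the classification, Theorem~\ref{thm:main}.

\section{AAUL and AAULC}
\label{sec:logic}
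Throughout, $\atoms$ is a countably infinite set of atoms and $\agents$ is a finite nonempty set of agents.

\begin{definition}
The formulas and updates of AAULC are generated by
\[
\phi ::= p\mid\neg\phi\mid\phi\vee\phi\mid\square_a\phi\mid C\phi\mid[U]\phi\mid\all\phi,
\qquad
U ::= \{(\phi,a,\phi),\dots,(\phi,a,\phi)\},
\]
where $p\in\atoms$ and $a\in\agents$. Those of AAUL are the ones without $C$. A formula or update of either logic is \emph{basic} if $\all$ does not occur in it.
\end{definition}

As in \cite{undecidable,kuijer}, the update in $[U]\phi$ need not be basic. Our reductions make use of this, and of the infinite supply of atoms.

\begin{definition}
A \emph{model} $\M=(W,R,V)$ consists of a nonempty set $W$, a relation $R_a\subseteq W\times W$ for each agent and a set $V(p)\subseteq W$ for each atom. The Boolean connectives and $\square_a$ have their usual meaning, and $C\phi$ holds at $w$ if $\phi$ holds at the end of every finite path from $w$. Furthermore,
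\[
\begin{array}{lcl}
\M,w\models[U]\phi&\Leftrightarrow&\M*U,w\models\phi,\\
\M,w\models\all\phi&\Leftrightarrow&\M*U,w\models\phi\text{ for every basic update }U\text{ of the logic.}
\end{array}
\]
Here $\M*U$ is obtained from $\M$ by keeping exactly those $a$-arrows $(u,v)$ for which some $(\psi,a,\chi)\in U$ has $\M,u\models\psi$ and $\M,v\models\chi$.
\end{definition}

All proofs below apply to both logics, and none of the formulas in our reductions contains $C$.

We write $\square\phi$ for $\bigwedge_{a\in\agents}\square_a\phi$, and $\lozenge$ and $\ex$ for the duals of $\square$ and $\all$. Inside an update, $(\phi,\psi)$ stands for the clauses $(\phi,a,\psi)$ for all $a\in\agents$. The update
\[\f{del}(\phi,\psi):=\{(\neg\phi,\top),(\top,\neg\psi)\}\]
deletes exactly the arrows from $\phi$-worlds to $\psi$-worlds. The \emph{valuation} of a world is the set of atoms true there. Two worlds are \emph{indistinguishable} if they satisfy the same basic formulas. A \emph{pruning} of $\M$ is a model $\M*U$ with $U$ basic. So $\ex\phi$ says that $\phi$ holds in some pruning.

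\begin{lemma}
\label{lem:basic}
(i) Worlds linked by a bisimulation that respects the atoms in $Q\subseteq\atoms$ agree on all basic formulas over $Q$. If $Q=\atoms$, they agree on all formulas.
(ii) $\M$ is a pruning of $\M$, and so is every pruning of a pruning of $\M$.
\end{lemma}
\begin{proof}
(i) If linked worlds agree on the formulas in $U$, the bisimulation is still a bisimulation after both models are updated with $U$. Given this, the usual induction proves the first claim. A second induction proves the second claim, using the first in the case of $\all$.

(ii) We have $\M=\M*\{(\top,\top)\}$. Also $(\M*U)*U'=\M*U''$, where $U''$ consists of the clauses $(\phi\wedge[U]\phi',a,\psi\wedge[U]\psi')$ with $(\phi,a,\psi)\in U$ and $(\phi',a,\psi')\in U'$.
\end{proof}

\begin{definition}
A \emph{class of the cube} is a class of frames defined by requiring, for each agent, some subset of the five properties serial, reflexive, symmetric, transitive and Euclidean. A formula is \emph{valid on} a class if it holds at every world of every model whose frame is in the class.
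\end{definition}

Only the initial model has to be in the class; updates may lead out of it.

We recall the shape of a Euclidean relation $R$. If $wRu$, then $R(u)$ contains all successors of $w$, it is closed under $R$, and $R$ is universal on it. So $u$ generates a universal model, and the model generated by $w$ has the worlds $\{w\}\cup R(u)$.

\section{Arithmetic}
\label{sec:arith}
All reductions are computable many-one reductions. \emph{True arithmetic}, $\TA$, is the set of first-order sentences true in $(\mathbb N,+,\times)$. It is not arithmetical. It is $\Delta^1_1$, so it reduces to every $\Pi^1_1$-hard set but is not itself $\Pi^1_1$-hard. See \cite{rogers} for these facts and for Fact~\ref{fact:sigma} below.

\begin{fact}[Robinson \cite{robinson}]
\label{fact:robinson}
On the positive integers, addition and multiplication are first-order definable from successor and divisibility. Hence $\TA$ reduces to the first-order theory of $(\mathbb N_{>0},\leq,\mid)$.
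\end{fact}

Let $\f{Add}$ and $\f{Mul}$ be the graphs of addition and multiplication.

\begin{fact}
\label{fact:sigma}
It is $\Sigma^1_1$-complete to decide, given a first-order sentence $\theta$, whether there is a nonempty $A\subseteq\mathbb N$ with $(\mathbb N,<,\f{Add},\f{Mul},A)\models\theta$.
\end{fact}

The restriction to nonempty $A$ is harmless, since $A(x)$ can be replaced by $A(x+1)$.

Let $\f{arith}$ be a sentence saying that $<$ is a strict linear order with a least element, that every element has an immediate successor, and that $\f{Add}$ and $\f{Mul}$ are graphs of functions that obey the usual recursion equations. If every element of a model of $\f{arith}$ has finitely many predecessors, the model is isomorphic to $(\mathbb N,<,\f{Add},\f{Mul})$.

\section{The Reduction for One Euclidean Agent}
\label{sec:euclid}
In this section $|\agents|=1$. Fix a sentence $\sigma=\mathsf Q_1x_1\cdots\mathsf Q_kx_k\,\theta$, where $k\geq1$ and $\theta$ is a Boolean combination of formulas $x_i\leq x_j$ and $x_j\mid x_i$ with $i\neq j$. Every sentence about $(\mathbb N_{>0},\leq,\mid)$ can be put in this form.

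To give $x_i$ the value $n$, an update will cut a directed cycle of length $n$ out of a universal model. The difficulty is that an update may also delete arrows that are needed later, and a formula cannot look back to see what was lost. Two observations deal with this. First, a damaged cycle contains no cycle, so damage to an earlier value can be detected. Second, an update that keeps a loop on a world that no formula singles out must keep an infinite complete graph around that world. So the material for later values can be protected by checking finitely many arrows.

Fix mutually exclusive satisfiable Boolean formulas $o,s_0,\dots,s_k$. The cycle for $x_i$ will consist of $s_i$-worlds, and the $s_0$-worlds will be used to compare cycles. For a list $\alpha=\alpha_1,\dots,\alpha_r$ of Boolean formulas, an \emph{$\alpha$-path} from $u_0$ is a path $u_0\to u_1\to\dots\to u_r$ with $u_l\models\alpha_l$ for $1\leq l\leq r$. We write $\square_\alpha\phi$ for $\square(\alpha_1\to\cdots\square(\alpha_r\to\phi)\cdots)$ and $\lozenge_\alpha$ for its dual. In such lists, we abbreviate $s_i$ to $i$.

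\begin{definition}
With the formulas of Table~\ref{tab:euclid}, let $\sigma_k$ be the result of replacing, in $\theta$, each $x_i\leq x_j$ by $\f{leq}_{ij}$ and each $x_j\mid x_i$ by $\f{div}_{ij}$. For $1\leq m\leq k$, let
\[
\sigma_{m-1}:=\begin{cases}\ex(\f{guard}_m\wedge\sigma_m)&\text{if }\mathsf Q_m=\exists,\\ \all(\f{guard}_m\to\sigma_m)&\text{if }\mathsf Q_m=\forall.\end{cases}
\]
Finally, let $\phi_\sigma:=\square(\f{base}\to\sigma_0)$.
\end{definition}

\begin{table}[ht]
\caption{The formulas used in $\phi_\sigma$.}
\label{tab:euclid}
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r@{\;:=\;}l}
\f{ret}(\alpha)&\all\square_\alpha\lozenge\top\\
\f{loop}(\alpha)&\ex(\lozenge_\alpha\top\wedge\f{ret}(\alpha))\\
\f{pt}&\f{loop}(o,\neg o)\\
\f{lim}_j&s_j\wedge\lozenge_{o,j}\neg\f{pt}\wedge[\f{del}(o,\f{pt})]\f{ret}(o,j)\\
\f{fresh}_j&\lozenge(\f{lim}_j\wedge\lozenge\f{lim}_j\wedge\lozenge(\f{lim}_0\wedge\lozenge\f{lim}_j))\\
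\f{closed}_i&\lozenge_i\top\wedge\square_i\lozenge_i\f{pt}\\
\f{cycle}_i&\f{closed}_i\wedge\square_i(\f{pt}\wedge\all(\lozenge_o\f{closed}_i\to\f{pt}))\\
\f{stored}_i&\f{cycle}_i\wedge\square_i[\f{del}(\top,s_0\wedge\neg\f{lim}_0)]\f{loop}(0,i)\\
\f{guard}_m&\bigwedge_{1\leq i\leq m}\f{stored}_i\wedge\bigwedge_{m<j\leq k}\f{fresh}_j\\
\f{map}_{ij}&\f{closed}_i\wedge\f{closed}_j\wedge\square_i(\f{loop}(0,j,0,i)\wedge\square_{0,j}\f{pt})\\
\f{leq}_{ij}&\ex(\f{map}_{ij}\wedge\square_i\f{ret}(0,j,0,i))\\
\f{div}_{ij}&\ex(\f{map}_{ij}\wedge\square_j\f{ret}(0,i,i,0,j,j))\\
\f{base}&o\wedge\f{ret}(o)\wedge\all(\lozenge_{\neg o,o}\top\to\lozenge\f{pt})\wedge\f{guard}_0
\end{array}
\]
\end{table}

Let $\M$ be a universal model, so $R=W\times W$. By Lemma~\ref{lem:basic} we may assume that distinct worlds have distinct valuations. A set of worlds is \emph{definable} if a Boolean formula defines it, and $w$ is \emph{isolated} if $\{w\}$ is definable. Two worlds are \emph{twins} in a pruning if they have the same successors and the same predecessors there.

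Agreeing on the atoms of a basic update $U$ is a bisimulation on $\M$ that respects those atoms. So worlds that agree on these atoms are twins in $\M*U$. Hence, in every pruning of $\M$, the set $W$ splits into finitely many definable sets of mutual twins. In particular, the set of successors of a world is definable, and so is its set of predecessors.

\begin{lemma}
\label{lem:ret}
Let $\N$ be obtained from $\M$ by deleting any set of arrows.
\begin{enumerate}
\item[(i)] $\N,w\models\f{ret}(\alpha)$ if and only if every $\alpha$-path $u_0\to\dots\to u_r$ from $w$ has $u_r\in\{u_0,\dots,u_{r-1}\}$.
\item[(ii)] Suppose that $\alpha_r$ is incompatible with each of $\alpha_1,\dots,\alpha_{r-1}$. If $\N,w\models\f{loop}(\alpha)$, then there is an $\alpha$-path from $w$ to $w$, and if moreover $\N$ is a pruning of $\M$, then $w$ is isolated. Conversely, if $w$ is isolated and there is such a path, then $\N,w\models\f{loop}(\alpha)$.
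\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $u_r$ occurs earlier on the path, then it has a successor in every pruning in which the path survives. If it does not, some Boolean $\beta$ is true at $u_0,\dots,u_{r-1}$ and false at $u_r$. The update $\{(\beta,\top)\}$ then keeps the path and leaves $u_r$ without successors.

(ii) By (i), $\f{loop}(\alpha)$ says that in some pruning there is an $\alpha$-path from $w$, and all such paths end in $w$. In that pruning, $\{w\}$ is the set of $\alpha_r$-successors of the penultimate world of the path. This set is definable if $\N$ is a pruning of $\M$. For the converse, delete all arrows into $\alpha_r$-worlds other than $w$.
\end{proof}

So $\M,w_0\models o\wedge\f{ret}(o)$ if and only if $w_0$ is the only $o$-world. Assume from now on that it is. We say that a pruning satisfies a formula if it does so at $w_0$. We write $u\rightleftarrows v$ if there are arrows in both directions, and $X_i$ for the set of $s_i$-successors of $w_0$. By Lemma~\ref{lem:ret}, the following hold in every pruning of $\M$.
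\begin{itemize}
\item $\f{pt}$ holds at $w$ if and only if $w\neq w_0$, $w$ is isolated and $w\rightleftarrows w_0$. We call such worlds \emph{points}.
\item $\f{lim}_j$ holds at $w$ if and only if $w\to w_0$ and $w$ is the only member of $X_j$ that is not a point. There is at most one such world, which we call $\ell_j$. It is not isolated.
\item $\f{fresh}_j$ is satisfied if and only if $\ell_j$ and $\ell_0$ exist, $\ell_j\to\ell_j$ and $\ell_j\rightleftarrows\ell_0$.
\item $\f{stored}_i$ is satisfied if and only if $\f{cycle}_i$ is, $\ell_0$ exists, and $x\rightleftarrows\ell_0$ for all $x\in X_i$.
\end{itemize}
The third conjunct of $\f{base}$ holds in $\M$ if and only if
\begin{equation}
\label{eq:atomic}
\text{every nonempty definable }B\subseteq W\setminus\{w_0\}\text{ contains an isolated world.}
\end{equation}
For one direction, delete the arrows from $w_0$ to the complement of $B$. For the other, note that $\{w\neq w_0\mid w\rightleftarrows w_0\}$ is definable in every pruning.

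\begin{lemma}
\label{lem:basesat}
The formula $\f{base}$ is satisfiable in a universal model.
\end{lemma}
\begin{proof}
Let $W=\{w_0\}\cup(\{0,\dots,k\}\times(\mathbb N\cup\{\infty\}))$, and take distinct atoms $q_0,q_1,\dots$ that do not occur in $o,s_0,\dots,s_k$. Let $w_0$ satisfy $o$. Give $(j,\infty)$ a valuation that satisfies $s_j$ and contains no $q_n$, and give $(j,n)$ that valuation with $q_n$ added. Each $(j,n)$ is isolated, and a definable set that contains $(j,\infty)$ contains almost all $(j,n)$. So (\ref{eq:atomic}) holds and $\ell_j=(j,\infty)$. All arrows are present, so $\f{guard}_0$ holds too.
\end{proof}

\begin{lemma}
\label{lem:cycle}
A pruning $\N$ of $\M$ satisfies $\f{cycle}_i$ if and only if $X_i$ is a finite nonempty set of points and the graph induced on $X_i$ is a directed cycle. In that case, every pruning of $\N$ that satisfies $\f{closed}_i$ has the same set $X_i$, with the same cycle, and its members are still points.
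\end{lemma}
\begin{proof}
Suppose that $X_i$ is such a cycle, and take a pruning of $\N$ that satisfies $\f{closed}_i$. Its $s_i$-points form a nonempty subset of the cycle, and each of them has a successor in that subset. So the subset is the whole cycle, and no arrow of the cycle has been lost. This proves the last claim, and it shows that $\N$ satisfies $\f{cycle}_i$.

Conversely, suppose that $\N$ satisfies $\f{cycle}_i$. Then $X_i$ consists of points and contains an infinite path $u_0\to u_1\to\cdots$. Some $u_r$ and $u_{r'}$ with $r<r'$ are twins, so $u_{r'}\to u_{r+1}$. Hence $X_i$ contains a cycle. Let $Y$ be the set of worlds on a shortest one. Any further arrow inside $Y$ would yield a shorter cycle, so there is none. The set $Y$ is definable, being a finite set of isolated worlds. Delete the arrows from $w_0$ to $X_i\setminus Y$. Then $\f{closed}_i$ is still satisfied, and every world of the original $X_i$ still has its arrow to $w_0$. By $\f{cycle}_i$, every such world is still a point, so it belongs to $Y$.
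\end{proof}

If $\f{cycle}_i$ is satisfied, we write $n_i$ for $|X_i|$ and $x^+$ for the successor of $x$ on the cycle.

\begin{lemma}
\label{lem:euclidred}
If $\M,w_0\models\f{base}$, then $\M,w_0\models\sigma_0$ if and only if $\sigma$ is true.
\end{lemma}
\begin{proof}
A definable set that contains a non-isolated world contains infinitely many isolated ones, since otherwise removing them would contradict (\ref{eq:atomic}). So in any pruning in which $\ell_j$ exists, it has infinitely many isolated twins that satisfy $s_j$.

\emph{Choosing values.} Let $\N$ be a pruning that satisfies $\f{guard}_{m-1}$, where $1\leq m\leq k$. By Lemma~\ref{lem:cycle}, every pruning of $\N$ that satisfies $\f{guard}_m$ has the same $n_1,\dots,n_{m-1}$ as $\N$. We claim that for each $n\geq1$ there is such a pruning with $n_m=n$. Take a set $Y$ of $n$ isolated $s_m$-twins of $\ell_m$. By $\f{fresh}_m$, all arrows inside $Y$ are present, and $y\rightleftarrows w_0$ and $y\rightleftarrows\ell_0$ for all $y\in Y$. Delete the arrows from $w_0$ to $X_m\setminus Y$, and all arrows inside $Y$ except those of one cycle through all of $Y$. The result satisfies $\f{stored}_m$. Only arrows from $w_0$ or an $s_m$-world to an $s_m$-world were deleted. So, by the characterizations above, the other conjuncts of $\f{guard}_m$ remain true.

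\emph{Comparing values.} Let $\N$ be a pruning that satisfies $\f{guard}_k$, and let $1\leq i,j\leq k$ be distinct. We claim that $\N$ satisfies $\f{leq}_{ij}$ if and only if $n_i\leq n_j$, and $\f{div}_{ij}$ if and only if $n_j\mid n_i$. Note that $n_j\mid n_i$ if and only if there is a function $g:X_i\to X_j$ with
\begin{equation}
\label{eq:wrap}
g(x^+)^+=g(x)\quad\text{for all }x\in X_i.
\end{equation}

Take a pruning of $\N$ that satisfies $\f{map}_{ij}$. It has the same two cycles, and for each $x\in X_i$ we can choose a $(0,j,0,i)$-path $x\to h_x\to g(x)\to h'_x\to x$. The world $g(x)$ is a point, so $g(x)\in X_j$. Suppose that $\square_i\f{ret}(0,j,0,i)$ holds in this pruning. If $g(x)=g(y)$, the path $x\to h_x\to g(x)\to h'_y\to y$ gives $y=x$. So $g$ is injective and $n_i\leq n_j$. Suppose instead that $\square_j\f{ret}(0,i,i,0,j,j)$ holds. Then the path
\[g(x)\to h'_x\to x\to x^+\to h_{x^+}\to g(x^+)\to g(x^+)^+\]
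ends in $g(x)$ or in $g(x^+)$. In the second case $n_j=1$. So (\ref{eq:wrap}) holds either way.

Conversely, take any $g:X_i\to X_j$. Choose distinct isolated $s_0$-twins $h_x$ of $\ell_0$, one for each $x\in X_i$. By $\f{stored}_i$ and $\f{stored}_j$ we have $x\rightleftarrows h_x\rightleftarrows g(x)$ in $\N$. Keep only these arrows, the two cycles, and the arrows to and from $w_0$. All the worlds named are isolated, so this is a pruning, and it satisfies $\f{map}_{ij}$. The $(0,j,0,i)$-paths from $x\in X_i$ end in the worlds $y$ with $g(y)=g(x)$. So if $g$ is injective, the pruning witnesses $\f{leq}_{ij}$. The $(0,i,i,0,j,j)$-paths from $y\in X_j$ end in the worlds $g(x^+)^+$ with $g(x)=y$. So if (\ref{eq:wrap}) holds, the pruning witnesses $\f{div}_{ij}$.

By downward induction on $m$, the two claims show that a pruning that satisfies $\f{guard}_m$ satisfies $\sigma_m$ if and only if $\mathsf Q_{m+1}x_{m+1}\cdots\mathsf Q_kx_k\,\theta$ is true of $n_1,\dots,n_m$. The case $m=0$ is the lemma.
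\end{proof}

\begin{theorem}
\label{thm:euclid}
Let $|\agents|=1$, and let $\F$ be a class of Euclidean frames that contains all universal frames. Then $\phi_\sigma$ is valid on $\F$ if and only if $\sigma$ is true. Hence $\TA$ reduces to validity on $\F$.
\end{theorem}
\begin{proof}
In a Euclidean model, every successor of a world generates a universal model. So if $\sigma$ is true, $\phi_\sigma$ is valid by Lemmas~\ref{lem:basic} and~\ref{lem:euclidred}. If $\sigma$ is false, $\phi_\sigma$ fails in the model of Lemma~\ref{lem:basesat}. The last claim follows from Fact~\ref{fact:robinson}.
\end{proof}

\section{The Reduction for the Other Classes}
\label{sec:other}
We now encode the problem of Fact~\ref{fact:sigma}, so the model has to store an arbitrary set $A\subseteq\mathbb N$. To cover transitive and symmetric frames at once, we store it in a tree of height four. Tuples of numbers are represented by small subtrees, which hang below \emph{pointers}, which hang below the root.

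Again we must be able to detect that an update has damaged the stored information. Each pointer has exactly one tuple for each relation, hidden among decoys that approximate all tuples. The decoys make the pointers indistinguishable, so an update keeps all pointers or none. A relation is therefore intact if there still are pointers and each of them still has a tuple for it.

Fix a sentence $\theta$ as in Fact~\ref{fact:sigma}, and take two new ternary symbols $\f{Diag}$ and $\f{Off}$. Let $\theta'$ be the conjunction of $\theta$, $\f{arith}$, the sentence
\begin{equation}
\label{eq:link}
\forall x\forall y\forall z\,(x<y\wedge y<z\to\f{Diag}(x,x,z)\wedge\f{Off}(x,y,z)),
\end{equation}
and the sentences $\forall x'\exists y'(x'=y')$ for all distinct variables $x',y'$ that occur in these three conjuncts. We assume that $\forall$ abbreviates $\neg\exists\neg$ and that no variable is quantified within its own scope. A \emph{channel} is a variable of $\theta'$ or one of $<,\f{Add},\f{Mul},A,\f{Diag},\f{Off}$. Variables count as channels of arity one.

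Fix mutually exclusive satisfiable Boolean formulas $\f{root},\f{ptr},\f{tup},\f{pos}_1,\dots,\f{pos}_5,\f{leaf}$, called \emph{sorts}. Using other atoms, fix a satisfiable Boolean formula $t_s$, the \emph{tag}, for each channel $s$. We take $t_{\f{Diag}}=t_{\f{Off}}$, and otherwise the tags are mutually exclusive. Let $a,b$ be distinct agents if $|\agents|\geq2$, and let $a=b$ otherwise. Put
\[
U_0:=\{(\f{root},a,\f{ptr}),(\f{ptr},b,\f{tup}),(\f{leaf},a,\f{leaf})\}\cup\{(\f{tup},a,\f{pos}_i),(\f{pos}_i,b,\f{leaf})\mid1\leq i\leq5\}.
\]

\begin{definition}
Let $\psi_\theta:=[U_0](\f{shape}\wedge\f{finite}\wedge\f{tr}_\emptyset(\theta'))$, with the formulas of Tables~\ref{tab:shape} and~\ref{tab:tr}. In the tables, $s,s'$ range over channels, $S$ over relation symbols, $X$ over sets of variables and $i,j$ over $\{1,\dots,5\}$. The formula $\f{extra}_s$ is $\f{agree}_{34}$ for $\f{Diag}$, $\neg\f{agree}_{34}$ for $\f{Off}$, and $\top$ otherwise. The translation $\f{tr}_X$ commutes with the Boolean connectives.
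\end{definition}

\begin{table}[ht]
\caption{The formula $\f{shape}$.}
\label{tab:shape}
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r@{\;}c@{\;}l}
\f{one}_n&:=&\all(\lozenge^n\lozenge\top\to\square^n\lozenge\top)\\
\f{ref}&:=&\lozenge\top\wedge\all\square\lozenge\top\\
\f{live}&:=&\f{tup}\wedge\bigwedge_i\lozenge(\f{pos}_i\wedge\lozenge\lozenge\top)\\
\f{agree}_{ij}&:=&[(\top,\f{pos}_i\vee\f{pos}_j\vee\f{leaf})]\f{one}_2\\
\f{chan}_s&:=&\f{live}\wedge\f{agree}_{12}\wedge\lozenge(\f{pos}_1\wedge\lozenge t_s)\wedge\f{extra}_s\\
\f{some}_s&:=&\lozenge\lozenge\f{chan}_s\\
\f{full}_s&:=&\lozenge\top\wedge\square\lozenge\f{chan}_s\\
\f{eq}(s.i,s'.j)&:=&[(\neg\f{tup},\top),(\f{chan}_s,\f{pos}_i),(\f{chan}_{s'},\f{pos}_j)]\f{one}_4\\
\f{tuples}&:=&\square^2\f{live}\wedge\square^4\f{ref}\wedge\square^3(\lozenge\top\wedge\f{one}_1)\wedge{}\\
&&\square^2\bigwedge_i[(\top,\f{pos}_i\vee\f{leaf})]\f{one}_1\wedge[\f{del}(\top,\f{leaf})]\f{one}_2\\
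\f{pointers}&:=&\f{one}_1\wedge\bigwedge_s(\f{full}_s\wedge\square[\f{del}(\f{ptr},\neg\f{chan}_s)]\f{one}_1)\\
\f{shape}&:=&\f{root}\wedge\f{tuples}\wedge\f{pointers}\wedge\f{eq}(\f{Diag}.1,\f{Off}.1)
\end{array}
\]
\end{table}

\begin{table}[ht]
\caption{The translation and the formula $\f{finite}$.}
\label{tab:tr}
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r@{\;:=\;}l}
\f{ready}_X&\bigwedge_{x\in X}(\f{some}_x\wedge\f{eq}(x.3,x.3))\wedge\bigwedge_{s\notin X}\f{full}_s\\
\f{tr}_X(x=y)&\f{eq}(x.3,y.3)\\
\f{tr}_X(S(y_1,\dots,y_r))&\ex\bigl(\f{some}_S\wedge\bigwedge_{l=1}^r(\f{some}_{y_l}\wedge\f{eq}(S.(l+2),y_l.3))\bigr)\\
\f{tr}_X(\exists x\,\chi)&\ex(\f{ready}_{X\cup\{x\}}\wedge\f{tr}_{X\cup\{x\}}(\chi))\\
\f{hit}&\ex(\f{some}_z\wedge\f{some}_{\f{Off}}\wedge\f{eq}(\f{Off}.5,z.3))\\
\f{finite}&\all\bigl(\f{ready}_{\{z\}}\to\ex(\f{some}_z\wedge\f{full}_{\f{Diag}}\wedge\neg\f{hit})\bigr)
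\end{array}
\]
\end{table}

Let $\M$ be any model, and let $\N:=\M*U_0$.

\begin{lemma}
\label{lem:one}
Let $\N'$ be obtained from $\N$ by deleting any set of arrows. Suppose that, in $\N'$, all worlds $n$ steps from $w$ have a successor, and no world fewer than $n$ steps from $w$ satisfies $\f{leaf}$. Then $\N',w\models\f{one}_n$ if and only if the worlds $n$ steps from $w$ are pairwise indistinguishable in $\N'$.
\end{lemma}
\begin{proof}
Indistinguishable worlds agree on $[U]\lozenge\top$ for every basic $U$, which gives one direction. Now let $u$ and $v$ be $n$ steps from $w$, and let a basic $\chi$ be true at $u$ and false at $v$. Let $\beta$ be the sort of $v$. By the choice of $U_0$, no world fewer than $n$ steps from $w$ has sort $\beta$. So $\f{del}(\beta\wedge\neg\chi,\top)$ keeps the paths to $u$ and $v$ and the arrows out of $u$, while it deletes all arrows out of $v$.
\end{proof}

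Suppose that $\N,w_0\models\f{shape}$. We call the worlds one, two, three and four steps from $w_0$ \emph{pointers}, \emph{tuples}, \emph{positions} and \emph{leaves}. As before, a pruning satisfies a formula if it does so at $w_0$.

Let $w$ be a leaf, and let $\chi$ be a basic formula true at $w$. Applying $\f{ref}$ to the update $\{(\chi,\top)\}$ shows that $\square\chi$ is true at $w$, and by iteration so is every $\square^n\chi$. So all worlds reachable from $w$ have the valuation of $w$ and have a successor. Hence $w$ is bisimilar to a single world with an $a$-loop.

By Lemma~\ref{lem:one}, the other conjuncts of $\f{tuples}$ give the following. All leaves below one position have the same valuation. Every tuple $u$ has $\f{pos}_i$-successors, and these agree on their own valuation and on the valuation $v_i(u)$ of their leaves. Finally, by the last conjunct, the valuations of $u$ and of its $\f{pos}_i$-successors do not depend on $u$. We call $v(u):=(v_1(u),\dots,v_5(u))\in(2^\atoms)^5$ the \emph{vector} of $u$. So $u$ is bisimilar to the root of a tree $T(v(u))$ with five positions and one looping leaf below each position, where only the valuations of the leaves depend on $u$.

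Let $E_s$ be the set of vectors of the tuples that satisfy $\f{chan}_s$ in $\N$. A tuple with vector $v$ does so if and only if $v_1=v_2$, $v_1$ satisfies $t_s$, and in addition $v_3=v_4$ if $s=\f{Diag}$ and $v_3\neq v_4$ if $s=\f{Off}$. By $\f{pointers}$, all pointers are indistinguishable, and each pointer has $\f{chan}_s$-successors, all with the same vector.

A set $Z\subseteq(2^\atoms)^5$ is \emph{clopen} if membership in it depends on only finitely many atoms. A \emph{branch} is a path $w_0\to e\to u$ of $\N$. It \emph{survives} in a pruning if both arrows are kept and $u$ still satisfies $\f{live}$. A clopen set $Z$ \emph{describes} the pruning if the surviving branches are exactly those with $v(u)\in Z$. In particular, $(2^\atoms)^5$ describes $\N$.

\begin{lemma}
\label{lem:describe}
Suppose that $\N,w_0\models\f{shape}$, and let $Z$ describe a pruning $\N'$ of $\N$.
\begin{enumerate}
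\item[(i)] Every pruning of $\N'$ is described by a clopen subset of $Z$, and every clopen subset of $Z$ describes a pruning of $\N'$.
\item[(ii)] $\N'$ satisfies $\f{some}_s$ if and only if $E_s\cap Z\neq\emptyset$, and $\f{full}_s$ if and only if $E_s\subseteq Z$.
\item[(iii)] $\N'$ satisfies $\f{eq}(s.i,s'.j)$ if and only if $\{v_i\mid v\in E_s\cap Z\}\cup\{v_j\mid v\in E_{s'}\cap Z\}$ has at most one element.
\end{enumerate}
\end{lemma}
\begin{proof}
An update treats two arrows of the same agent alike if their sources are bisimilar and their targets are bisimilar. Moreover, $\f{live}$ tests all fifteen arrows of $T(v)$. So a tuple that satisfies $\f{live}$ in a pruning has lost no arrow below it, and it satisfies the same formulas as in $\N$.

(i) A pruning of $\N'$ has the form $\N*U$ with $U$ basic. The pointers are indistinguishable, so $U$ keeps all arrows out of $w_0$ or none. In the latter case, $\emptyset$ describes the pruning. In the former, let $\chi$ be the disjunction of all $\chi_2$ such that, for some $\chi_1$ true at the pointers, $(\chi_1,b,\chi_2)\in U$. A branch ending in $u$ survives if and only if $\N,u\models\chi\wedge[U]\f{live}$. This formula is basic, so by Lemma~\ref{lem:basic} its truth depends only on the restriction of $v(u)$ to finitely many atoms. Hence some clopen set describes the pruning, and so does its intersection with $Z$.

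Conversely, let $Z'\subseteq Z$ be clopen. Some Boolean combination $\zeta$ of formulas $\lozenge(\f{pos}_i\wedge\lozenge p)$ holds at a live tuple $u$ exactly if $v(u)\in Z'$. Then $Z'$ describes $\N'*\f{del}(\f{ptr},\neg\zeta)$.

(ii) The claim about $\f{some}_s$ is immediate. If $E_s\subseteq Z$, then every pointer lies on a surviving branch to a $\f{chan}_s$-tuple, so $\f{full}_s$ holds. Conversely, suppose that $\f{full}_s$ holds and $v\in E_s$. Take a pointer $e$ whose $\f{chan}_s$-successors in $\N$ have vector $v$. Some arrow out of $w_0$ is kept, so the arrow to $e$ is kept. So a branch through $e$ to a $\f{chan}_s$-tuple survives, and $v\in Z$.

(iii) After the update in $\f{eq}$, the worlds four steps from $w_0$ are leaves that have lost no arrow below them, and their valuations form the set in (iii). Such leaves are indistinguishable if and only if they have the same valuation. Now apply Lemma~\ref{lem:one}.
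\end{proof}

Let $s$ be a channel of arity $r$. A clopen set $Y$ \emph{selects} $(d_1,\dots,d_r)$ in $s$ if $E_s\cap Y\neq\emptyset$ and $(v_3,\dots,v_{r+2})=(d_1,\dots,d_r)$ for all $v\in E_s\cap Y$. We may add to $Y$ all vectors whose first coordinate falsifies $t_s$. So we always assume that $Y$ contains $E_{s'}$ for every channel $s'$ with a different tag.

This gives an interpretation $\mathcal I$ of first-order formulas. A variable $x$ ranges over the set $D_x$ of valuations that can be selected in $x$, and a symbol $S$ holds of the sequences that can be selected in $S$. If a pruning described by $Z$ satisfies $\f{ready}_X$, the \emph{value} of $x\in X$ is the common third coordinate of the vectors in $E_x\cap Z$.

\begin{lemma}
\label{lem:tr}
Suppose that $\N,w_0\models\f{shape}$. Then $\N,w_0\models\f{tr}_\emptyset(\theta')$ if and only if $\theta'$ is true in $\mathcal I$.
\end{lemma}
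\begin{proof}
Let $\chi$ be a subformula of $\theta'$ in the scope of exactly the variables in $X$, and let $\N'$ be a pruning that satisfies $\f{ready}_X$, described by $Z$. We show by induction that $\N'$ satisfies $\f{tr}_X(\chi)$ if and only if $\chi$ is true in $\mathcal I$ of the values of the variables. This suffices, as $\N$ satisfies $\f{ready}_\emptyset$. We use Lemma~\ref{lem:describe} throughout. Note that shrinking $Z$ cannot change the value of $y\in X$ as long as $\f{some}_y$ stays true.

Equality and the Boolean cases are immediate. If $Z'\subseteq Z$ describes a witness for $\f{tr}_X(S(y_1,\dots,y_r))$, then $Z'$ selects the values of $y_1,\dots,y_r$ in $S$. Conversely, if $Y$ selects these values in $S$, then $Z\cap Y$ describes a witness, because $E_S\subseteq Z$ and each $E_{y_l}\subseteq Y$.

Consider $\exists x\,\chi$, where $x\notin X$. In a pruning of $\N'$ that satisfies $\f{ready}_{X\cup\{x\}}$, the old values are unchanged and the value of $x$ lies in $D_x$. Conversely, if $Y$ selects $d$ in $x$, then $Z\cap Y$ describes such a pruning in which $x$ has value $d$, because $E_x\subseteq Z$ and $E_s\subseteq Y$ for all $s\neq x$.
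\end{proof}

\begin{lemma}
\label{lem:psisat}
Suppose that $\theta$ is true in $\mathbb N$ for some nonempty $A$. If $|\agents|=1$, then $\psi_\theta$ is satisfiable on a partial order, and also on a reflexive symmetric frame. If $|\agents|\geq2$, it is satisfiable on an $S5$ frame.
\end{lemma}
\begin{proof}
Take distinct atoms $q_0,q_1,\dots$ that occur in no sort or tag. For each sort, fix a valuation that satisfies it and contains no $q_n$. Let $\bar n$ be the valuation for $\f{leaf}$ with $q_n$ added. For each channel $s$, fix a valuation $c_s$ that satisfies $\f{leaf}\wedge t_s$ and contains no $q_n$, with $c_{\f{Diag}}=c_{\f{Off}}$. Interpret each variable channel as $\mathbb N$, $\f{Diag}$ as $\{(l,m,n)\mid l=m\}$ and $\f{Off}$ as $\{(l,m,n)\mid l<m<n\}$. For a channel $s$ of arity $r$, let
\[G_s:=\{(c_s,c_s,\bar n_1,\bar n_2,\bar n_3)\mid(n_1,\dots,n_r)\text{ is in the interpretation of }s\}.\]
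These sets are nonempty. A \emph{decoy} is a vector $(c,c\cup\{q_n\},v_3,v_4,v_5)$ with $n\in\mathbb N$ and $(c,c,v_3,v_4,v_5)\in\bigcup_sG_s$.

Build $\N$ as follows. The root $w_0$ has one pointer below it for every way of choosing one vector from each $G_s$. Below that pointer, put a fresh copy of $T(v)$ for each chosen vector $v$ and for each decoy $v$. Worlds other than leaves get the fixed valuation of their sort, and arrows are assigned to $a$ and $b$ as in $U_0$.

For any finite $Q\subseteq\atoms$, each vector in $\bigcup_sG_s$ agrees on $Q$ with a decoy. So any two pointers are linked by a bisimulation that respects $Q$, and hence they are indistinguishable. Decoys falsify $\f{agree}_{12}$, so each pointer has exactly one $\f{chan}_s$-successor. With Lemma~\ref{lem:one}, it follows that $\N,w_0\models\f{shape}$, and that $E_s=G_s$.

The atoms $q_n$ let us select every sequence in the interpretation of a channel. So $\mathcal I$ is a copy of the structure on $\mathbb N$ that we started from, and $\f{tr}_\emptyset(\theta')$ holds by Lemma~\ref{lem:tr}.

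For $\f{finite}$, let $Z$ describe a pruning that satisfies $\f{ready}_{\{z\}}$, with value $\bar n$ for $z$. Remove from $Z$ the vectors $v$ such that $v_1$ satisfies $t_{\f{Off}}$ and, for some $l<m<n$, we have $q_l\in v_3$ and $q_m\in v_4$. The result is clopen. No vector of $E_z$ or $E_{\f{Diag}}$ was removed, and no vector of $E_{\f{Off}}$ with fifth coordinate $\bar n$ is left. So the result describes a pruning that satisfies $\f{some}_z\wedge\f{full}_{\f{Diag}}\wedge\neg\f{hit}$.

It remains to find a suitable $\M$ with $\M*U_0=\N$. If $|\agents|=1$, take the reflexive transitive closure of $\N$ or its reflexive symmetric closure. The sort of a world determines its depth, so none of the added arrows matches a clause of $U_0$. If $|\agents|\geq2$, replace each relation of $\N$ by the least equivalence relation that contains it. The nontrivial $a$-classes consist of the root with its children or a tuple with its children. The nontrivial $b$-classes consist of a pointer with its children or a position with its leaf. Again, no added arrow matches a clause of $U_0$.
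\end{proof}

\begin{lemma}
\label{lem:psired}
If $\psi_\theta$ is satisfiable on any frame, then $\theta$ is true in $\mathbb N$ for some nonempty $A$.
\end{lemma}

For this lemma we assume that $\exists x\,A(x)$ is a conjunct of $\theta$. Adding it does not change the problem in Fact~\ref{fact:sigma}.

\begin{proof}
Let $\M,w_0\models\psi_\theta$. By Lemma~\ref{lem:tr}, $\theta'$ is true in $\mathcal I$. The conjuncts $\forall x'\exists y'(x'=y')$ make all sets $D_x$ equal to one set $D$. So $\mathcal I$, restricted to $D$, is an ordinary model of $\theta$, $\f{arith}$ and (\ref{eq:link}). It suffices to show that every $d\in D$ has finitely many predecessors.

Selecting $d$ in $z$ gives a pruning that satisfies $\f{ready}_{\{z\}}$. By $\f{finite}$, it has a pruning $\N'$, described by some clopen $Z$, in which $z$ still has value $d$, $E_{\f{Diag}}\subseteq Z$, and $\f{hit}$ is false. Suppose that $d$ has infinitely many predecessors. Then there are $d_1<d_2<d$ such that $d_1$ and $d_2$ agree on the finitely many atoms on which $Z$ depends.

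By the last conjunct of $\f{shape}$, all vectors in $E_{\f{Diag}}\cup E_{\f{Off}}$ begin with the same pair $(c,c)$. By (\ref{eq:link}), we have $(c,c,d_1,d_1,d)\in E_{\f{Diag}}\subseteq Z$, and therefore $(c,c,d_1,d_2,d)\in Z$. Also by (\ref{eq:link}), some $Y$ selects $(d_1,d_2,d)$ in $\f{Off}$. Then $E_{\f{Off}}\cap Z\cap Y=\{(c,c,d_1,d_2,d)\}$ and $E_z\subseteq Y$. So $Z\cap Y$ describes a witness for $\f{hit}$ in $\N'$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:other}
Let $\F$ be a class of frames. Suppose that either $|\agents|=1$ and $\F$ contains all partial orders or all reflexive symmetric frames, or $|\agents|\geq2$ and $\F$ contains all $S5$ frames. Then validity on $\F$ is $\Pi^1_1$-hard.
\end{theorem}
\begin{proof}
Given $\theta$, add the conjunct $\exists x\,A(x)$ to it. By Lemmas~\ref{lem:psisat} and~\ref{lem:psired}, $\neg\psi_\theta$ is valid on $\F$ if and only if $\theta$ is false for every nonempty $A\subseteq\mathbb N$. Now use Fact~\ref{fact:sigma}.
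\end{proof}

\section{The Upper Bounds}
\label{sec:upper}
The general upper bound is a standard L\"owenheim--Skolem argument.

\begin{lemma}
\label{lem:pi11}
Validity on any class of the cube is $\Pi^1_1$.
\end{lemma}
\begin{proof}
For every finite sequence $\tau$ of updates, take binary predicates $R_{\tau,a}$ and unary predicates $T_{\tau,\phi}$. They are meant to denote the relations and truth sets after the updates $\tau$. Write the semantics as conditions on these predicates. The predicate $T_{\tau,p}$ does not depend on $\tau$; the connectives, $\square_a$ and $C$ are evaluated with the relations $R_{\tau,a}$; and
\begin{gather*}
T_{\tau,[U]\phi}(x)\leftrightarrow T_{\tau U,\phi}(x),\qquad
T_{\tau,\all\phi}(x)\leftrightarrow\bigwedge_{U\text{ basic}}T_{\tau U,\phi}(x),\\
R_{\tau U,a}(x,y)\leftrightarrow R_{\tau,a}(x,y)\wedge\bigvee_{(\psi,a,\chi)\in U}(T_{\tau,\psi}(x)\wedge T_{\tau,\chi}(y)).
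\end{gather*}
In any structure that meets these conditions, $T_{\tau,\phi}$ is the truth set of $\phi$ for the relations $R_{\tau,a}$. This follows by induction on $\phi$, for all $\tau$ at once, first for basic formulas and then for all formulas.

Each condition equates a predicate with a countable conjunction of first-order formulas. So the conditions pass to countable elementary substructures, as do the frame properties. Hence $\phi$ is satisfiable on the class if and only if there is such a structure on a subset of $\mathbb N$ in which, for the empty sequence $\tau$, the relations $R_{\tau,a}$ have the required properties and $T_{\tau,\phi}\neq\emptyset$. This is a $\Sigma^1_1$ condition on $\phi$.
\end{proof}

Until Theorem~\ref{thm:main}, let $|\agents|=1$ and let $\F$ be a class of the cube whose frames are all Euclidean. A model is \emph{over} a finite frame $H$ if there is a surjection $\kappa:W\to H$ such that $uRv$ exactly if $\kappa(u)\to\kappa(v)$ in $H$. The five frame properties are expressible without equality, so the frame of such a model is in $\F$ if and only if $H$ is. A Euclidean model generated by $w$ is over a frame with at most three elements: one for the successors of $w$, one for the other worlds that have a predecessor, and one for $w$ if it has no predecessor. So every formula satisfiable on $\F$ has a model over some $H\in\F$ with $|H|\leq3$.

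We will replace this model by a computable one. To do so, we keep track of how the valuations of its worlds accumulate in $2^\atoms$.

\begin{definition}
A \emph{space} is a compact metrizable space with a basis of clopen sets, together with an arbitrary colouring of its points by finitely many colours. A property \emph{accumulates} at $x$ if every neighbourhood of $x$ contains infinitely many points with that property. The \emph{$0$-type} of $x$ is its colour. Its \emph{$(n+1)$-type} is the pair of its $n$-type and the set of $n$-types that accumulate at $x$. The \emph{$n$-profile} of a clopen set gives, for each $n$-type, the number of its points of that type, as an element of $\mathbb N\cup\{\infty\}$.
\end{definition}

There are finitely many $n$-types, and the $n$-profile determines the $m$-profile for $m\leq n$. We allow partitions to have empty parts.

\begin{lemma}
\label{lem:split}
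Let $B$ and $B'$ be clopen subsets of two spaces, with the same $(n+1)$-profile. For every clopen partition $B_1,\dots,B_r$ of $B$, there is a clopen partition $B'_1,\dots,B'_r$ of $B'$ such that $B_i$ and $B'_i$ have the same $n$-profile. Given $x_0\in B$ and $x'_0\in B'$ of the same $(n+1)$-type, we can also arrange that they lie in corresponding parts.
\end{lemma}
\begin{proof}
Let $I_i$ be the set of $n$-types that occur infinitely often in $B_i$. Choose a finite $F\subseteq B$ that contains $x_0$, if given, and that contains for each $i$
\begin{itemize}
\item every point of $B_i$ whose $n$-type is not in $I_i$, and
\item for every $t\in I_i$, a point of $B_i$ at which $t$ accumulates. Such a point exists by compactness.
\end{itemize}
The profiles agree, so there is an injection $f:F\to B'$ that preserves $(n+1)$-types, with $f(x_0)=x'_0$.

For $x\in F\cap B_i$, all $n$-types that accumulate at $f(x)$ are in $I_i$. So $f(x)$ has a clopen neighbourhood $N_x\subseteq B'$ in which all other points have their $n$-type in $I_i$. Take the $N_x$ pairwise disjoint, and put $N_x$ into $B'_i$.

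Let $y\in B'$ lie outside all $N_x$. Since $y\notin f(F)$, counting shows that $y$ has the $(n+1)$-type of a point of $B_i\setminus F$, for some $i$. So the $n$-type of $y$ is in $I_i$, and so are all $n$-types that accumulate at $y$. Hence $y$ has a clopen neighbourhood within $B'\setminus\bigcup_xN_x$ in which all $n$-types are in $I_i$. Finitely many of these neighbourhoods cover $B'\setminus\bigcup_xN_x$. Make them disjoint, and put each into the corresponding $B'_i$.

Each type in $I_i$ accumulates at a point of $f(F\cap B_i)$, so it occurs infinitely often in $B'_i$. Any other $n$-type occurs in $B_i$ only within $F\cap B_i$, and in $B'_i$ only within $f(F\cap B_i)$. So it occurs equally often in both.
\end{proof}

Fix a finite frame $H$ and a formula $\phi$. Let $Q$ be the set of atoms of $\phi$, and let $d$ be the number of occurrences of $\all$ in $\phi$, including those inside updates.

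\begin{definition}
A \emph{presentation} consists of
\begin{itemize}
\item a space $S$ in which the colour of $x$ is a pair $(H_x,Q_x)$ with $H_x\subseteq H$ and $Q_x\subseteq Q$;
\item clopen sets $S_p$, for $p\in\atoms$, that generate the Boolean algebra of clopen sets, with $S_p=\{x\mid p\in Q_x\}$ for $p\in Q$;
\item a set $W\subseteq\{(x,h)\mid x\in S,\ h\in H_x\}$ such that, whenever $h\in H_x$, every neighbourhood of $x$ contains a point $y$ of the same $d$-type with $(y,h)\in W$.
\end{itemize}
It \emph{presents} the model on $W$ in which $p$ holds at $(x,h)$ if $x\in S_p$, and $(x,h)\to(y,h')$ if $h\to h'$.
\end{definition}

Every model over $H$ is bisimilar to a presented model over $H$. Indeed, let $S$ be the closure in $2^\atoms$ of its set of valuations, and let $S_p=\{x\in S\mid p\in x\}$. Let $H_x$ be the set of all $\kappa(w)$ such that $w$ has valuation $x$, let $Q_x=x\cap Q$, and let $W$ consist of all pairs $(x,h)$ with $h\in H_x$.

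\begin{lemma}
\label{lem:invariance}
If the spaces of two presentations have the same $d$-profile, then $\phi$ is true somewhere in one presented model if and only if it is true somewhere in the other.
\end{lemma}
\begin{proof}
Call the spaces $S,S'$ and the sets of worlds $W,W'$. For $n\leq d$, an \emph{$n$-matching} is a pair of finite clopen partitions $(B_i)$ of $S$ and $(B'_i)$ of $S'$ such that $B_i$ and $B'_i$ have the same $n$-profile. Given such a matching and $m\leq n$, the \emph{$m$-cell} of a world $(x,h)$ consists of the index of the part containing $x$, the $m$-type of $x$, and $h$. By the last clause in the definition of a presentation, the same $m$-cells are inhabited in $W$ and in $W'$.

Call relations $R$ on $W$ and $R'$ on $W'$ \emph{$m$-regular} if there is one graph on the $m$-cells such that, on both sides, two worlds are related exactly if their $m$-cells are. In that case, for $m\leq m'\leq n$, having the same $m'$-cell is a bisimulation between $(W,R)$ and $(W',R')$ that respects $Q$. We prove the following by induction on $\psi$.

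\medskip
\noindent\emph{Claim.} Let $\psi$ be a formula over $Q$ with $e$ occurrences of $\all$, let $m+e\leq d$, and let $R,R'$ be $m$-regular for an $(m+e)$-matching. If $w\in W$ and $w'\in W'$ have the same $(m+e)$-cell, then they agree on $\psi$, evaluated with $R$ and $R'$.
\medskip

An $n$-matching is also an $n'$-matching for $n'\leq n$, so the atomic and Boolean cases are immediate. The cases of $\square$ and $C$ follow from the bisimulation.

Let $\psi=[U]\chi$, with $e_1$ occurrences of $\all$ in $U$. Every inhabited cell is inhabited on both sides. So, by the induction hypothesis, the truth of each formula in $U$ is one and the same function of the $(m+e_1)$-cell on both sides. Hence the updated relations are $(m+e_1)$-regular. Now apply the induction hypothesis to $\chi$.

Let $\psi=\all\chi$, and suppose that $[U]\chi$ is false at $w$ for a basic $U$. Refine the partition of $S$ so that every atom of $U$ is constant on each part. Apply Lemma~\ref{lem:split} to each old part. This extends the refinement to an $(m+e-1)$-matching in which $w$ and $w'$ have the same $(m+e-1)$-cell. The relations $R,R'$ are still $m$-regular for it.

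For each atom $p$ of $U$, take a Boolean formula $\beta_p$ that defines, in $S'$, the union of the parts that correspond to the parts inside $S_p$. Let $U'$ be the result of simultaneously substituting $\beta_p$ for $p$ in $U$. Having the same $m$-cell for the new matching is a bisimulation, and it matches $p$ on $W$ with $\beta_p$ on $W'$. By Lemma~\ref{lem:basic}, each formula in $U$ and its counterpart in $U'$ are therefore true on the same $m$-cells and false on the other inhabited ones. So updating $R$ with $U$ and $R'$ with $U'$ gives $m$-regular relations. By the induction hypothesis for $\chi$, the formula $[U']\chi$ is false at $w'$. The other direction is symmetric, and the claim follows.

The trivial partitions form a $d$-matching, for which the presented relations are $0$-regular. The lemma is the claim for $\psi=\phi$.
\end{proof}

A model over $H$ is \emph{computable} if $W$ is a computable subset of $\mathbb N$, and both $\kappa$ and the relation $w\in V(p)$ between worlds and atoms are computable.

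\begin{lemma}
\label{lem:computable}
If $\phi$ is satisfiable in a model over $H$, then it is satisfiable in a computable model over $H$.
\end{lemma}
\begin{proof}
Take a presentation of a model of $\phi$ over $H$, with space $S$. Let $T$ be the finite set of $d$-types that occur in $S$. Write $t'\prec_0t$ if $t'$ accumulates at some point of type $t$, and let $\prec$ be the transitive closure of $\prec_0$. By compactness,
\begin{equation}
\label{eq:infinite}
t'\text{ occurs infinitely often in }S\quad\Leftrightarrow\quad t'\prec t\text{ for some }t\in T.
\end{equation}

Build a forest labelled by $T$. A type that occurs exactly $n<\infty$ times in $S$ labels $n$ roots, and a type that occurs infinitely often labels one root. A node labelled $t$ has no children if $\{t'\mid t'\prec t\}$ is empty. Otherwise it has an infinite sequence of children, whose labels run periodically through that set.

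Let $S'$ consist of the nodes and the infinite branches of the forest. The \emph{cone} of a node consists of that node, its descendants and the branches through it. Give $S'$ the topology generated by the cones and their complements. Identify each point with the set of nodes whose cones contain it. As there are finitely many roots, this makes $S'$ a closed subset of $2^{\text{nodes}}$. So $S'$ is compact and metrizable, and the cones generate its clopen sets. Label each infinite branch with a type that occurs infinitely often on it, and give each point the colour recorded in its label.

The labels that accumulate at a point labelled $t$ are exactly the $t'\prec t$. For a node, all other points of its cone have such labels, and each of its neighbourhoods contains almost all of its children. For a branch we have $t\prec t$, and the cones of its nodes labelled $t$ form a neighbourhood basis, so the same follows.

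Write $t|n$ for the $n$-type determined by $t$. We show by induction on $n\leq d$ that a point labelled $t$ has $n$-type $t|n$. For $n=0$ this holds by definition. Let $n<d$, and let $\f{Acc}(t)$ be the set of $n$-types that, according to $t|(n+1)$, accumulate. By the induction hypothesis, we have to show that
\[\{t'|n:t'\prec t\}=\f{Acc}(t).\]
If $t'\prec_0t$, then $t'|n\in\f{Acc}(t)$, and also $\f{Acc}(t')\subseteq\f{Acc}(t)$ because sets of accumulation points are closed. These two facts pass to $\prec$, which gives one inclusion. For the other, if an $n$-type accumulates at a point of $S$ of type $t$, then so does one of the finitely many $d$-types that extend it.

So the $d$-type of a point of $S'$ is its label. By (\ref{eq:infinite}), a type that occurs finitely often in $S$ labels only roots, and any other type in $T$ labels infinitely many nodes. Hence $S$ and $S'$ have the same $d$-profile.

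For $p\in Q$ the set $S_p$ is clopen, so types related by $\prec$ agree on whether $p\in Q_x$. Therefore $S'_p:=\{x\in S'\mid p\in Q_x\}$ is a union of cones of roots, and it is clopen. Let the sets $S'_p$ for $p\notin Q$ enumerate all cones, computably. Let $W'$ consist of the pairs $(x,h)$ with $x$ a node and $h\in H_x$. Every neighbourhood of a branch contains a node with the same label, so this is a presentation. The same colours occur in $S$ and $S'$, so the presented model is over $H$. It is computable, since the forest is determined by finite data. By Lemma~\ref{lem:invariance}, it satisfies $\phi$ somewhere.
\end{proof}

Computability of the model does not yet make truth arithmetical, because $\all$ ranges over formulas of unbounded modal depth. We need the shape of the relation once more.

\begin{lemma}
\label{lem:ta}
If $|\agents|=1$ and $\F$ is a class of the cube whose frames are all Euclidean, then validity on $\F$ reduces to $\TA$.
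\end{lemma}
\begin{proof}
The relation of a model over a finite frame is a finite union of rectangles $X\times Y$. An update intersects the relation with a finite union of rectangles, so this remains true after any sequence of updates.

Take a model with such a relation, and a basic formula $\chi$. Call two worlds equivalent if they have the same successors, have the same predecessors, and agree on the atoms of $\chi$. There are finitely many classes. If a finite set $F$ meets every class, then equivalence is a bisimulation between the model and its restriction to $F$, and it respects the atoms of $\chi$. So $\chi$ holds at $w$ if and only if there is a finite $F\ni w$ that meets every class, such that $\chi$ holds at $w$ in the restriction to $F$. Suppose now that the worlds and the valuation are computable, and that the relation is defined by an arithmetical formula $\rho(u,v)$, possibly with parameters. Then this criterion is expressed by one arithmetical formula $\f{Sat}_\rho(\chi,w)$, in which the code of $\chi$ is a variable.

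By recursion on $\psi$, for all $\rho$ at once, we construct an arithmetical formula $\f{True}_{\psi,\rho}(w)$ that defines the truth set of $\psi$ for the relation $\rho$. Atoms, connectives and $\square$ are translated directly, and $C$ by quantifying over codes of finite paths. For $[U]\psi'$, take $\f{True}_{\psi',\rho'}$ with
\[\rho'(u,v):=\rho(u,v)\wedge\bigvee_{(\chi,a,\chi')\in U}(\f{True}_{\chi,\rho}(u)\wedge\f{True}_{\chi',\rho}(v)).\]
For $\all\psi'$, take $\forall U\,\f{True}_{\psi',\rho''}$, where the variable $U$ ranges over codes of basic updates and
\[\rho''(u,v):=\rho(u,v)\wedge\exists(\chi,a,\chi')\in U\,(\f{Sat}_\rho(\chi,u)\wedge\f{Sat}_\rho(\chi',v)).\]
The construction is effective, and an index for the computable model can be left as a parameter.

So from $\phi$ we can compute a sentence of arithmetic saying that, for one of the finitely many $H\in\F$ with $|H|\leq3$, some index defines a computable model over $H$ in which $\phi$ is false at some world. By Lemma~\ref{lem:computable}, applied to $\neg\phi$, the negation of this sentence is true if and only if $\phi$ is valid on $\F$.
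\end{proof}

\begin{theorem}
\label{thm:main}
Let $\atoms$ be countably infinite, let $\agents$ be finite and nonempty, and let $\F$ be a class of the cube. For both AAUL and AAULC, validity on $\F$ is
\begin{enumerate}
\item[(i)] many-one equivalent to $\TA$, if $|\agents|=1$ and all frames in $\F$ are Euclidean;
\item[(ii)] $\Pi^1_1$-complete, otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Every class of the cube contains all $S5$ frames. So (i) follows from Theorem~\ref{thm:euclid} and Lemma~\ref{lem:ta}. For (ii), Lemma~\ref{lem:pi11} gives the upper bound, and if $|\agents|\geq2$ then Theorem~\ref{thm:other} gives the lower bound. Suppose that $|\agents|=1$ and that some frame in $\F$ is not Euclidean. Then the conditions that define $\F$ include neither Euclideanness nor both of symmetry and transitivity. So $\F$ contains all partial orders or all reflexive symmetric frames, and Theorem~\ref{thm:other} applies again.
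\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the set of formulas of AAUL valid on $\F$ is not arithmetical, and neither is that of AAULC. In particular, these sets are neither RE nor co-RE, and they have no recursive axiomatization.
\end{corollary}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, validity of AAULC on $\F$ reduces to validity of AAUL on $\F$. For both logics, neither two-agent $S5$ validity nor single-agent $S4$ validity reduces to single-agent $S5$ validity.
\end{corollary}

\section{Conclusion}
AAULC was known to be neither RE nor co-RE on the class of all frames. We have shown that, with infinitely many atoms, this depends neither on common knowledge, nor on the number of agents, nor on the choice of a class in the modal cube. The last two choices do affect the exact degree. For one negatively introspective agent it is that of true arithmetic, and otherwise validity is $\Pi^1_1$-complete.

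Our reductions use infinitely many atoms in their models, and they use explicit updates that contain $\all$. We have not determined how the classification changes without these features. It would also be interesting to go beyond the cube. Theorems~\ref{thm:euclid} and~\ref{thm:other} already give lower bounds for many other classes, but we do not know whether some natural class with unbounded branching, such as that of the linear preorders, yields a third undecidable degree.

\end{document}
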